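\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\RV}{T^{\mathrm{RV}}}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Testing Firm Conduct with Three to Seven Instruments\\[4pt]
\large The Exact Asymptotic Size of the Rivers--Vuong Test under Homoskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Researchers choose between models of firm conduct with the Rivers and Vuong (2002) (RV) test, whose null distribution is not normal when instruments are weak. Duarte, Magnolfi, S{\o}lvsten, and Sullivan (2024) derive this distribution under homoskedasticity and conclude from simulations that a 5\% test has size at most 7.5\% with two to nine instruments. We solve for the worst case. With iid homoskedastic data and a fixed number $d$ of instruments of arbitrary strength, the 5\% test has asymptotic size exactly 5\% if and only if $3\le d\le7$. For $d\ge9$ the size is a central $\chi^2$ tail probability, equal to 8.1\% at $d=9$. At every smaller level we decide validity for all but two values of $d$. The guarantee for three to seven instruments survives sufficiently mild heteroskedasticity. Under unrestricted heteroskedasticity the 5\% test can over-reject for every $d$, but a single instrument used with two randomly signed copies of itself gives exact size.
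\end{abstract}

\section{Introduction}

Predictions about mergers, taxes and regulation depend on how firms are assumed to compete. Following Berry and Haile (2014), researchers compare models of conduct by asking which one leaves implied cost shocks closest to being uncorrelated with a set of instruments. The usual tool is the RV test. Its normal critical values presume that the instruments are strong.

Duarte, Magnolfi, S{\o}lvsten, and Sullivan (2024), henceforth DMSS, study what happens when they are not. Their main result (their Proposition 4) gives the limit of the RV statistic under homoskedasticity and weak instruments. The limit depends on nuisance parameters, so DMSS learn about size by simulation. They report distortions of at most 2.5 percentage points with two to nine instruments, and they offer an $F$-statistic as a diagnostic. This leaves open whether the test ever has correct size at all instrument strengths, and what happens without homoskedasticity.

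In this paper, we find the exact asymptotic size of the RV test for iid homoskedastic data and a fixed number $d$ of instruments. The worst case is taken over all instrument strengths, and it counts a rejection of the better model as an error. For every $d$ and every level, size is the supremum of an explicit function of one variable. At the 5\% level, \emph{size equals 5\% if and only if $3\le d\le7$}. In this range, size control needs no pretest, bias correction or new critical value. For $d\ge9$, size equals $\Pr(\chi^2_d>4c^2)$, where $c\approx1.96$ is the critical value. This is 8.1\% at $d=9$, so the bound reported by DMSS fails at the top of their range. At smaller levels the valid range moves upward. We determine its lower end exactly and its upper end to within two instruments.

We then relax homoskedasticity. With three to seven instruments, size remains exactly 5\% if heteroskedasticity is sufficiently mild. Without such a restriction, size exceeds 13.8\% for every $d$. For $d\ge2$ this can happen while the $F$-statistic is arbitrarily large, so the diagnostic does not carry over in general. A researcher with a single instrument, as in Backus, Conlon, and Sinkinson (2021), has a simple remedy. Adding two randomly signed copies of the instrument leaves the hypothesis unchanged and gives size 5\% under arbitrary heteroskedasticity.

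The RV test is a Wald test of a quadratic restriction, and the closest earlier results concern Wald tests at singular points. Drton and Xiao (2016) and Dufour, Renault, and Zinde-Walsh (2025) bound the limit at such a point by $\chi^2_\ell/4$ for a quadratic in $\ell$ variables. Our tail probability, and the upper limit of seven, reflect the same calculation. Their bounds cover only irrelevant instruments, however, and Bei and Navjeevan (2026) find that such bounds need not give valid inference near a singularity. Our contribution is to control the whole path from irrelevant to strong instruments.

Other work restores validity by changing the test. Shi (2015) and Schennach and Wilhelm (2017) do so for likelihood models, and our use of added noise is in the spirit of the latter. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) use minimum distance statistics. Vestre (2026) meets the same homoskedastic limit experiment in a study of the TSLS estimand and proposes a two-step likelihood ratio test. Ding and Yap (2026) give two-step tests of quadratic restrictions with arbitrary covariance. We instead determine when the test already in use needs no repair. Our proofs borrow the conditioning device of Moreira (2003) and Bessel function bounds of Amos (1974) and Simpson and Spector (1984). Perfect correlation turns out to be least favorable, a role it also plays in the analyses of the IV $t$-test by Stock and Yogo (2005) and Lee, McCrary, Moreira, and Porter (2022).

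Section 2 sets out the environment. Section 3 derives the limit of the RV statistic and its least favorable form. Section 4 relates size to the number of instruments, Section 5 treats heteroskedasticity, and Section 6 concludes. Appendix A contains all proofs.

\section{Testing Environment}

We follow the notation of DMSS and, like them, treat markups as data. For each observation $i$, the researcher has a price $\boldsymbol p_i$, markups $\boldsymbol\Delta_{1i}$ and $\boldsymbol\Delta_{2i}$ implied by two models, cost shifters $\mathbf w_i$, and $d$ instruments $\boldsymbol z_i$. Plain letters denote residuals from the population projection on $\mathbf w_i$, and hats denote sample analogs. The lack of fit of model $m$ is
\[
Q_m=g_m'Wg_m,\qquad g_m=E[z_i(p_i-\Delta_{mi})],\qquad W=E[z_iz_i']^{-1},
\]
and the null hypothesis is $Q_1=Q_2$.

Let $\mu_n$ stack $\sqrt nW^{1/2}g_1$ and $\sqrt nW^{1/2}g_2$, let $\hat\mu=(\hat\mu_1',\hat\mu_2')'$ be its sample analog, and let $J=\diag(I_d,-I_d)$. Then $n(Q_1-Q_2)=\mu_n'J\mu_n$. Let $\psi_i$ stack
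\[
\psi_{mi}=W^{1/2}\big\{z_i(p_i-\Delta_{mi})-\tfrac12z_iz_i'Wg_m-\tfrac12g_m\big\},\qquad m=1,2,
\]
and put $V_n=E[\psi_i\psi_i']$ and $\hat V=n^{-1}\sum_i\hat\psi_i\hat\psi_i'$. The RV statistic is\footnote{This is the statistic of DMSS computed with instruments orthonormalized in the sample. For other scalings, their variance formula differs in the term that accounts for $\hat W$. The difference vanishes when $g_1,g_2\to0$, and in particular under weak instruments.}
\[
\RV=\frac{\hat\mu'J\hat\mu}{2(\hat\mu'J\hat VJ\hat\mu)^{1/2}}.
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $c=\Phi^{-1}(1-\alpha/2)$. The level $\alpha$ test rejects model 1 if $\RV>c$ and model 2 if $\RV<-c$. The distribution of the data may change with $n$, subject to the following conditions.

\begin{assumption}
(i) For each $n$ the observations are iid, and their dimension does not depend on $n$. (ii) The fourth powers of their entries are uniformly integrable over $n$. (iii) The eigenvalues of $E[(\boldsymbol z_i',\mathbf w_i')'(\boldsymbol z_i',\mathbf w_i')]$ and of $V_n$ are bounded away from zero.
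\end{assumption}

\noindent Assumption 1 does not restrict instrument strength, since $\mu_n$ may be zero, bounded or divergent. To measure heteroskedasticity, let $e_{mi}=p_i-\Delta_{mi}-z_i'Wg_m$, $e_i=(e_{1i},e_{2i})'$ and $\Sigma_n=E[e_ie_i'\otimes W^{1/2}z_iz_i'W^{1/2}]$.

\begin{assumption}
For a given $\eta\ge0$, there are $2\times2$ matrices $\Omega_n$ with $\Omega_n\otimes I_d\preceq\Sigma_n\preceq(1+\eta)\,\Omega_n\otimes I_d$.
\end{assumption}

\noindent The case $\eta=0$ is homoskedasticity as defined by DMSS. It holds automatically when $d=1$.

We say that the test \emph{errs} if it rejects a model that fits at least as well as its rival. Under the null, every rejection is an error. Define
\[
\Size(d,\alpha,\eta)=\sup\ \limsup_{n\to\infty}\ \Pr(\text{the test errs}),
\]
where the supremum is over all sequences of distributions satisfying Assumptions 1 and 2. Our lower bounds use only sequences with $Q_1=Q_2$, so every result also holds for size in the narrower, usual sense.

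\section{The RV Test under Weak Instruments}

We first allow any covariance matrix. We then specialize to homoskedasticity and find the least favorable case.

\subsection{Arbitrary Covariance}

The following lemma extends the limit derived by DMSS and reduces size to a Gaussian problem.

\begin{lemma}
Suppose Assumption 1 holds, and in parts (i) and (ii) let $V_n\to V$.
\begin{enumerate}
\item[(i)] If $\|\mu_n\|\to\infty$, the error probability has limit superior at most $\alpha$, and it tends to $\alpha$ under the null.
\item[(ii)] If $\mu_n\to\mu$, then $\Sigma_n\to V$ and
\[
\RV\xrightarrow{d}T_\infty=\frac{X'AX}{2\|AX\|},\qquad X\sim N(\nu,I_{2d}),
\]
where $A=O'V^{1/2}JV^{1/2}O$ is diagonal, $O$ is orthogonal, and $\nu=O'V^{-1/2}\mu$.
\item[(iii)] $\Size(d,\alpha,\eta)\le\max\{\alpha,\sup\Pr(|T_\infty|>c)\}$. The supremum is over $\mu$ with $\mu'J\mu=0$ and positive definite $V$ satisfying the inequalities in Assumption 2.
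\end{enumerate}
\end{lemma}

Under the null $\nu'A\nu=0$, so $T_\infty=T(A,A\nu)$, where for a standard normal vector $Z$ we write
\[
T(A,\gamma)=\frac{\gamma'Z+\tfrac12Z'AZ}{\|\gamma+AZ\|}.
\]
The next result shows from which side the rejection probability approaches $\alpha$ as instruments become strong.

\begin{proposition}
Fix the dimension of $Z$. Let $v=\gamma/\|\gamma\|$, $P_v=I-vv'$ and $B=P_vAP_v$. As $\|\gamma\|\to\infty$, uniformly over $v$ and over bounded sets of symmetric $A$,
\[
\Pr(|T(A,\gamma)|>c)=\alpha+\frac{c\varphi(c)}{4\|\gamma\|^2}\{D(A,v)+o(1)\},
\]
where $D(A,v)=(c^2v'Av-\tr B)^2-2\tr B^2-4c^2\|P_vAv\|^2$.
\end{proposition}

The first term of $D$ raises the rejection probability. It is the squared balance between the bias of the numerator and the correlation of the numerator with its standard error. The other two terms lower the rejection probability, because noise inflates the standard error.

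\subsection{The Least Favorable Homoskedastic Case}

When $V=\Omega\otimes I_d$, the matrix $A$ can be taken proportional to $A_\rho=\diag((1+\rho)I_d,-(1-\rho)I_d)$ for some $\rho\in(-1,1)$. The null limit then takes the form found by DMSS:
\begin{equation}\label{eq:dmss}
T_\infty=\frac{\Psi_-'\Psi_+}{(\|\Psi_-\|^2+\|\Psi_+\|^2+2\rho\Psi_-'\Psi_+)^{1/2}}.
\end{equation}
Here $\Psi_-\sim N(0,I_d)$ and $\Psi_+\sim N(\mu_+\mathbf e_1,I_d)$ are jointly normal with covariance $\rho I_d$, the $\mathbf e_j$ are basis vectors, and $\mu_+=\|A_\rho\nu\|$ measures instrument strength. Let $\Pi(\rho,\mu_+)$ be the probability that \eqref{eq:dmss} exceeds $c$ in absolute value, now allowing $\rho=\pm1$. For $Y\sim N(r\mathbf e_1,I_d)$, define
\[
R_d(r)=\Pr\left(\frac{\big|\|Y\|^2-r^2\big|}{2\|Y\|}>c\right)=\Pr\Big(\big|\|Y\|-\sqrt{r^2+c^2}\big|>c\Big).
\]

\begin{proposition}
Let $d\ge1$, $\alpha\in(0,1)$ and $M\sim N(\mu_+\mathbf e_1,(1-\rho^2)I_d)$.
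\begin{enumerate}
\item[(i)] If $\rho\ne0$, then $\Pi(\rho,\mu_+)\le E\big[R_d\big(\|M\|/(2|\rho|)\big)\big]$, with equality when $|\rho|=1$. Also, $\Pi(0,\mu_+)<\alpha$.
\item[(ii)] Under homoskedasticity, $\Size(d,\alpha,0)=\sup_{r\ge0}R_d(r)$.
\end{enumerate}
\end{proposition}

Thus the worst case is approached as $\rho^2\to1$, where the problem becomes that of testing whether a normal mean lies on a sphere of known radius. Since $R_d$ is a sum of two noncentral $\chi^2$ probabilities, finding the size requires no simulation.

\section{Size and the Number of Instruments}

The function $R_d$ runs from $\Pr(\chi_d^2>4c^2)$ at $r=0$ to $\alpha$ as $r\to\infty$. Our main result describes its behavior in between.

\begin{proposition}
Let $\alpha=0.05$ and $\eta=0$.
\begin{enumerate}
\item[(i)] If $3\le d\le7$, then $R_d$ is strictly increasing and $\Size(d,\alpha,0)=0.05$.
\item[(ii)] If $d\ge9$, then $R_d$ is strictly decreasing and $\Size(d,\alpha,0)=\Pr(\chi^2_d>4c^2)>0.05$.
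\item[(iii)] If $d\in\{1,2,8\}$, then $\Size(d,\alpha,0)>0.05$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{Asymptotic Size of the 5\% RV Test under Homoskedasticity}
\medskip
\small
\begin{tabular}{lccccccccc}
\toprule
$d$ & 1 & 2 & 3--7 & 8 & 9 & 10 & 12 & 20 & 30\\
\midrule
Size & $>0.138$ & $>0.05$ & $0.05$ & $>0.052$ & $0.081$ & $0.119$ & $0.222$ & $0.755$ & $0.988$\\
\bottomrule
\end{tabular}
\end{table}

Table 1 evaluates the proposition. For $d\in\{1,2,8\}$ it gives lower bounds, because we have no closed form for the supremum in Proposition 2. With three to seven instruments and homoskedastic errors, the models that are not rejected include every best-fitting model with asymptotic probability at least 95\%, however weak the instruments are.

The range from three to seven belongs to the 5\% level. For the sphere, the coefficient in Proposition 1 is $(c^2-d+1)^2-2(d-1)$, so validity requires $d$ to be near $c^2$. This necessary condition is almost sufficient.

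\begin{proposition}
Let $\alpha\le0.05$ and $\eta=0$.
\begin{enumerate}
\item[(i)] If $c^2+2-\sqrt{2c^2+1}\le d\le c^2+\sqrt{2c^2+1}$, then $\Size(d,\alpha,0)=\alpha$.
\item[(ii)] If $d<c^2+2-\sqrt{2c^2+1}$ or $d>c^2+2+\sqrt{2c^2+1}$, then $\Size(d,\alpha,0)>\alpha$.
\end{enumerate}
\end{proposition}

The proposition leaves two values of $d$ undecided at each level. For example, the 1\% test is valid with five to ten instruments, and it is invalid with fewer than five or more than twelve. Three instruments therefore justify a 5\% test but not a 1\% test.

\section{Testing Conduct with Heteroskedastic Errors}

DMSS expect their diagnostic to remain informative under heteroskedasticity. Their statistic can be written as
\[
F=\frac2d\cdot\frac{\hat\sigma_{22}\|\hat\mu_1\|^2+\hat\sigma_{11}\|\hat\mu_2\|^2-2\hat\sigma_{12}\hat\mu_1'\hat\mu_2}{(\hat\sigma_{11}+\hat\sigma_{22})^2-4\hat\sigma_{12}^2},\qquad
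\hat\sigma_{\ell m}=\frac1{nd}\sum_{i=1}^n\hat e_{\ell i}\hat e_{mi}\hat z_i'\hat W\hat z_i.
\]
Small and large departures from homoskedasticity have different consequences.

\begin{proposition}
Let $\alpha=0.05$.
\begin{enumerate}
\item[(i)] There is $\eta_0>0$ such that $\Size(d,\alpha,\eta)=0.05$ whenever $3\le d\le7$ and $\eta\le\eta_0$.
\item[(ii)] For every $d\ge2$ and every $\bar F<\infty$, some sequence satisfying Assumption 1 and $Q_1=Q_2$ has $\liminf_n\Pr(|\RV|>c\text{ and }F>\bar F)>0.138$.
\end{enumerate}
\end{proposition}

In part (i)the distortion is zero, not merely small, but the proof gives no numerical value for $\eta_0$. In part (ii), a precisely estimated moment makes $F$ large, while a single noisy moment drives the RV statistic. The test then behaves as if it had one weak instrument.

A researcher who really has one instrument can create the favorable case. Draw signs $s_{1i},s_{2i}\in\{-1,1\}$ uniformly, independently of each other and of the data. Let $T^*$ be the RV statistic computed with the three instruments $(\hat z_i,s_{1i}\hat z_i,s_{2i}\hat z_i)$.

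\begin{corollary}
Let $d=1$. Over all sequences satisfying Assumption 1, the 5\% test of $Q_1=Q_2$ based on $T^*$ has asymptotic size $0.05$, where probabilities include the draw of the signs. If $\|\mu_n\|\to\infty$, then $T^*=(1+o_p(1))\RV+o_p(1)$.
\end{corollary}

The two added instruments lower the size from more than 13.8\% to 5\%, with no restriction on heteroskedasticity and no loss of local power under strong instruments.

\section{Conclusion}

With iid homoskedastic data, the number of instruments alone determines whether weak instruments can distort the size of the 5\% RV test. Three to seven instruments rule out any asymptotic distortion, and no other number does. Sufficiently mild heteroskedasticity preserves the guarantee. Severe heteroskedasticity can destroy it without being detected by the $F$-statistic. Our results concern size, so low power remains a reason to seek strong instruments.

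\appendix
\section{Proofs}

A nonsingular linear transformation of the instruments changes neither $\RV$ nor $F$. Replacing $z_i$ by $W^{1/2}z_i$ also preserves $\mu_n$, $V_n$, $\Sigma_n$ and Assumption 1, so we take $W=I_d$. We write $k=d-1$.

We use one continuity fact repeatedly. If $A\ne0$, then $\Pr(|T(A,\gamma)|=c)=0$, because $Z$ must then be a zero of a nonzero polynomial. Hence $\Pr(|T(A,\gamma)|>c)$ is continuous in $(A,\gamma)$ on $A\ne0$. For the same reason, $|T_\infty|$ has no atom at $c$ and $\Pi$ is continuous on $[-1,1]\times[0,\infty)$.

\begin{lem}
If Assumption 1 holds and $V_n\to V$, then $\hat\mu-\mu_n=n^{-1/2}\sum_i\psi_i+o_p(1)\xrightarrow{d}N(0,V)$ and $\hat V\xrightarrow{p}V$.
\end{lem}

\begin{proof}
The sample means of $\mathbf w_iz_i'$ and $\mathbf w_i(p_i-\Delta_{mi})$ are $O_p(n^{-1/2})$. Using sample rather than population residuals therefore changes $\hat g_m$ and $\hat W^{-1}$ by $O_p(n^{-1})$. Also $\hat W^{1/2}=I_d-\frac12(\hat W^{-1}-I_d)+O_p(n^{-1})$, which gives the expansion. Since $\|\psi_i\|^2$ is uniformly integrable, the Lindeberg theorem applies and $n^{-1}\sum_i\psi_i\psi_i'\xrightarrow{p}V$. Finally, $\hat\psi_i-\psi_i$ is a quadratic polynomial in observation $i$ with $o_p(1)$ coefficients that do not depend on $i$. Thus $n^{-1}\sum_i\|\hat\psi_i-\psi_i\|^2=o_p(1)$.
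\end{proof}

\begin{remark}
Our lower bounds use the following design. Let $\mathbf w_i=1$, let $z_i$ be uniform on the points $\pm\sqrt d\,\mathbf e_j$, and let $p_i-\Delta_{mi}=z_i'g_m+e_{mi}$, with $p_i$ an independent standard normal. Given $z_i=\pm\sqrt d\,\mathbf e_j$, draw $e_i\sim N(0,\Omega^{(j)})$ for a positive definite $\Omega^{(j)}$. Assumption 1 holds for any bounded sequences $g_1,g_2$, and $\Sigma_n=\sum_j\Omega^{(j)}\otimes\mathbf e_j\mathbf e_j'$. Hence every $\mu$ arises together with any positive definite $V$ that is diagonal or of the form $\Omega\otimes I_d$.
\end{remark}

Let $\I_a$ be the modified Bessel function of the first kind, and define
\[
q(t)=\I_{d/2-1}(t)/\I_{d/2}(t),\qquad b(t)=tq(t)-t-k/2.
\]
The bounds in part (ii) below are due to Simpson and Spector (1984) and Amos (1974). We include a proof for completeness.

\begin{lem}
Let $k\ge1$ and $t>0$. Then (i) $b>0$ and $b'<0$; (ii) $k(k+2)<4b(b+2t)<(k+2)^2$; and (iii) $-tb'<2b$ if $k\ge4$.
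\end{lem}

\begin{proof}
Put $b_0=k/2+1$ and $\Lambda=b(b+2t)$. The recurrence $t\I_{d/2-1}=d\I_{d/2}+t\I_{d/2+1}$ gives $b(0)=b_0$, $b'(0)=-1$, and $b+t>b_0$ for $t>0$. The differentiation formulas give $q'=1-q^2+kq/t$, or equivalently
\begin{equation}\label{eq:ode}
tb'=b_0(b_0-1)+b-\Lambda .
\end{equation}
At a first zero of $b$, \eqref{eq:ode} would give $b'>0$, which is impossible. At a first zero of $b'$, differentiating \eqref{eq:ode} would give $tb''=-2b<0$, which is also impossible. This proves (i). Then \eqref{eq:ode} gives $\Lambda>b_0(b_0-1)$, the lower bound in (ii). Next,
\[
t\Lambda'=2\Lambda-2(b+t)\{\Lambda-b_0(b_0-1)\}<k(b_0^2-\Lambda).
\]
So $t^k(\Lambda-b_0^2)$ decreases from zero, which is the upper bound. For (iii), the function $2b+tb'$ starts positive. At a first zero, \eqref{eq:ode} would give $t(2b+tb')'=2b(2b+t-3)$. This is positive because $b+t>b_0\ge3$, a contradiction.
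\end{proof}

\begin{proof}[Proof of Lemma 1]
For (i), let $\sigma_n^2=\mu_n'JV_nJ\mu_n$, which is of exact order $\|\mu_n\|^2$. By Lemma A.1,
\begin{equation}\label{eq:strong}
\RV=(1+o_p(1))\Big\{\frac{\mu_n'J\mu_n}{2\sigma_n}+\frac{\mu_n'J(\hat\mu-\mu_n)}{\sigma_n}+o_p(1)\Big\}.
\end{equation}
The first term in braces has the sign of $Q_1-Q_2$, and the second is asymptotically standard normal. Part (i) follows.

For (ii), $g_m\to0$ implies $E\|\psi_{mi}-z_ie_{mi}\|^2\to0$, so $\Sigma_n\to V$. Now apply Lemma A.1 and continuous mapping, writing the limit of $\hat\mu$ as $V^{1/2}OX$.

For (iii), pass to a subsequence along which the limit superior is attained, $V_n$ and $\Omega_n$ converge, the sign of $Q_1-Q_2$ is constant, and (i) or (ii) applies. The only case that is not immediate is (ii) with $\nu'A\nu\ne0$. By symmetry let $\nu'A\nu<0$, so that the error probability tends to $\Pr(T_\infty>c)$. Lowering $|X_j|$ for a coordinate with $A_{jj}<0$ preserves the event $X'AX>2c\|AX\|$. The $|X_j|$ are independent and stochastically increasing in $|\nu_j|$. Multiply all $\nu_j$ with $A_{jj}<0$ by the common factor in $[0,1)$ that makes $\nu'A\nu=0$. This produces a null point with the same $V$ and does not lower $\Pr(T_\infty>c)$.
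\end{proof}

\begin{proof}[Proof of Proposition 1]
Write $Z=sv+U$, where $s\sim N(0,1)$ is independent of $U=P_vZ$. Let $a=v'Av$, $f=P_vAv$, $\epsilon=1/\|\gamma\|$ and $\ell=\log(1/\epsilon)$. Then
\[
T(A,\gamma)=\frac{s+\frac\epsilon2(as^2+2sf'U+U'BU)}{\{(1+\epsilon as+\epsilon f'U)^2+\epsilon^2\|sf+BU\|^2\}^{1/2}}.
\]
Outside an event of probability $o(\epsilon^3)$, we have $|s|\le\ell$ and $\|U\|\le\ell$. There, $T=s+O(\epsilon\ell^2)$ and $\partial T/\partial s=1+O(\epsilon\ell)$ uniformly. So for $t=\pm c$, we have $T\le t$ exactly when $s\le s_t$, for a root $s_t=t+O(\epsilon\ell^2)$ that depends on $U$. With $S_1=(at^2-U'BU)/2$, expanding the square root gives
\[
(s_t-t)(1+\epsilon f'U)+\tfrac{\epsilon a}2(s_t-t)^2=\epsilon S_1+\tfrac{\epsilon^2t}2\|s_tf+BU\|^2+O(\epsilon^3\ell^3).
\]
Hence $s_t=t+\epsilon S_1+\epsilon^2S_2+O(\epsilon^3\ell^4)$, where $S_2=\frac t2\|tf+BU\|^2-S_1f'U$. Taking the expectation of $\Phi(s_t)$,
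\[
\Pr(T\le t)=\Phi(t)+\varphi(t)E\big[\epsilon S_1+\epsilon^2S_2-\tfrac t2\epsilon^2S_1^2\big]+o(\epsilon^2).
\]
Here $E[S_1]$ is even in $t$, $E[S_2]=\frac t2(t^2\|f\|^2+\tr B^2)$, and $4E[S_1^2]=(at^2-\tr B)^2+2\tr B^2$. Subtracting the value at $t=-c$ from the value at $t=c$ gives the result.
\end{proof}

Since $R_d(r)=\Pr(|T(I_d,r\mathbf e_1)|>c)$, Proposition 1 shows that as $r\to\infty$,
\begin{equation}\label{eq:tail}
R_d(r)=\alpha+\frac{c\varphi(c)}{4r^2}\{(c^2-k)^2-2k+o(1)\}.
\end{equation}

\begin{proof}[Proof of Proposition 2]
We first verify \eqref{eq:dmss}. The matrix $\Omega^{1/2}\diag(1,-1)\Omega^{1/2}$ has one eigenvalue of each sign, and $T_\infty$ does not depend on the scale of $A$. So we may take $A=A_\rho$. Then $T_\infty$ depends on the two blocks $X_1,X_2$ of $X$ only through their norms, so we may rotate their means to be nonnegative multiples of $\mathbf e_1$. Under the null, setting $\Psi_\pm=(\sqrt{1+\rho}\,X_1\pm\sqrt{1-\rho}\,X_2)/\sqrt2$ yields \eqref{eq:dmss}.

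For (i), the vector $M=\Psi_+-\rho\Psi_-$ has the stated distribution and is independent of $\Psi_-$. Substituting,
\[
T_\infty=\frac{\Psi_-'M+\rho\|\Psi_-\|^2}{\{\|M+2\rho\Psi_-\|^2+(1-\rho^2)\|\Psi_-\|^2\}^{1/2}}.
\]
If $\rho\ne0$, let $Y=\Psi_-+M/(2\rho)$ and $r=\|M\|/(2|\rho|)$. The numerator is $\rho(\|Y\|^2-r^2)$. The denominator is at least $2|\rho|\|Y\|$, with equality if $|\rho|=1$. Given $M$, the vector $Y$ is normal with identity covariance and a mean of length $r$. This proves the bound. If $\rho=0$, then $|T_\infty|\le|\Psi_-'M|/\|M\|$, which is the absolute value of a standard normal. The two sides straddle $c$ on a nonempty open set of $(\Psi_-,M)$, so $\Pi(0,\mu_+)<\alpha$.

For (ii), \eqref{eq:tail} gives $\sup R_d\ge\alpha$. Lemma 1(iii) and part (i) then give $\Size\le\sup R_d$. Conversely, Remark 1 with $\Omega=\diag(1+\rho,1-\rho)$ gives $\Size\ge\Pi(\rho,2r)$ for all $|\rho|<1$ and $r\ge0$. As $\rho\to1$, this tends to $R_d(r)$.
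\end{proof}

\begin{proof}[Proof of Propositions 3 and 4]
Step (1) computes $R_d'$. Step (2) shows that $R_d'>0$ on $(0,\infty)$ whenever
\begin{equation}\label{eq:band}
c^2\ge3.84\quad\text{and}\quad c^2+2-\sqrt{2c^2+1}\le d\le\max\big\{7,\;c^2+\sqrt{2c^2+1}\big\},
\end{equation}
subject to an elementary inequality proved in Step (3). Step (4) shows that $R_d'<0$ when $\alpha=0.05$ and $d\ge9$. Step (5) collects the conclusions. At $\alpha=0.05$ we have $3.841<c^2<3.842$.

\medskip\noindent\textbf{Step (1)} Fix $r>0$ and define $\beta>0$ by $c=r\sinh\beta$. Put $C=\cosh\beta$ and $\tau=\tanh(\beta/2)\in(0,1)$. Then $1-R_d(r)=\Pr(x_-\le\|Y\|\le x_+)$, where $x_\pm=\sqrt{r^2+c^2}\pm c=re^{\pm\beta}$. These endpoints satisfy $dx_\pm/dr=1/C$ and $(x_\pm^2+r^2)/2=Crx_\pm$.

The density of $\|Y\|$ at $x$ is
\[
r^{1-d}(rx)^{d/2}e^{-(x^2+r^2)/2}\,\I_{d/2-1}(rx).
\]
Differentiating the Poisson mixture representation of the noncentral $\chi^2$ distribution shows that $-\partial\Pr(\|Y\|\le x)/\partial r$ is the same expression with $\I_{d/2}$ in place of $\I_{d/2-1}$. Let $t_\pm=rx_\pm$, and define
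\[
H(t)=t^{d/2}\I_{d/2}(t)e^{-Ct},\qquad h(t)=\frac{H'(t)}{H(t)}=q(t)-C=\frac{k/2+b(t)}t-(C-1).
\]
With $h_\pm=h(t_\pm)$, we obtain $R_d'(r)=r^{1-d}C^{-1}\{H(t_-)h_--H(t_+)h_+\}$. Direct calculation gives
\[
(C-1)t_\pm=\frac{c^2(1\pm\tau)^2}2,\qquad \frac{C-1}{C+1}=\tau^2,\qquad \frac1{t_-}-\frac1{t_+}=\frac{16\tau^3}{c^2(1-\tau^2)^3}.
\]
Therefore $R_d'(r)$ has the sign of $h_--e^Lh_+$, where
\[
L=\int_{t_-}^{t_+}h(t)\,dt=k\beta-2c^2\tau+S,\qquad S=\int_{t_-}^{t_+}\frac{b(t)}t\,dt.
\]

Let $\omega_\pm=t_\pm h_\pm=k/2+b(t_\pm)-c^2(1\pm\tau)^2/2$, so that
\begin{equation}\label{eq:gap}
\omega_-=\omega_++2c^2\tau+b(t_-)-b(t_+).
\end{equation}
Because $t_+/t_-=e^{2\beta}$, when $\omega_+>0$ the sign of $R_d'(r)$ is the sign of
\begin{equation}\label{eq:sign}
\log(\omega_-/\omega_+)-\{(k-2)\beta-2c^2\tau+S\}.
\end{equation}
Finally, put $P=c^2(1+\tau)^2$. Lemma A.2(ii) at $t_+$ reads
\begin{equation}\label{eq:prod}
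k(k+2)<(2\omega_++P-k)(2\omega_++P/\tau^2-k)<(k+2)^2,
\end{equation}
where the two factors equal $2b(t_+)$ and $2b(t_+)+4t_+$ and so are positive.

\medskip\noindent\textbf{Step (2)} Assume \eqref{eq:band}. Its lower bound on $d$ is equivalent to $c^2-k\le\sqrt{2k}$. By Lemma A.2(i), $h'(t)<-k/(2t^2)$, so $h_->h_+$. If $h_-\ge0\ge h_+$, then $R_d'(r)>0$ at once. Two cases remain.

Suppose $h_-<0$, so that $h<0$ on $[t_-,t_+]$. As $S>0$ and $2\tau<\beta$,
\[
0<-L<(c^2-k)\beta\le\sqrt{2k}\,\beta\le\int_{t_-}^{t_+}|h'|^{1/2}\,dt.
\]
By the Cauchy--Schwarz inequality,
\[
L^2<\int_{t_-}^{t_+}|h|\,dt\int_{t_-}^{t_+}\frac{|h'|}{|h|}\,dt=-L\log\frac{|h_+|}{|h_-|}.
\]
Thus $e^L|h_+|>|h_-|$, and $R_d'(r)>0$.

Suppose instead $h_+>0$. By \eqref{eq:gap}, $\omega_-/\omega_+\ge1+2c^2\tau/\omega_+$. Since $P/\tau^2\ge4c^2>k$, \eqref{eq:prod} gives
\[
2\omega_+\le G(\tau):=k-P+\frac{(k+2)^2\tau^2}{P-k\tau^2}.
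\]
Lemma A.2(ii) also gives $b(t)<(k+2)^2/(8t)$, so the term in braces in \eqref{eq:sign} is at most
\[
K(\tau):=(k-2)\beta-2c^2\tau+\frac{2(k+2)^2}{c^2}\Big(\frac\tau{1-\tau^2}\Big)^3.
\]
It therefore suffices to prove that, for $\tau\in(0,1)$,
\begin{equation}\label{eq:elem}
\log\Big(1+\frac{4c^2\tau}{G(\tau)}\Big)>K(\tau)\quad\text{whenever }G(\tau)>0.
\end{equation}

\medskip\noindent\textbf{Step (3)} For fixed $\tau$ and $k<4c^2$, both $G$ and $K$ increase in $k$ and decrease in $c^2$. So \eqref{eq:elem} only becomes harder if we raise $k$, possibly to a noninteger value, or lower $c^2$. Writing $\delta=k-c^2$, it is enough to treat two cases:
\begin{align*}
\text{(a)}\quad&\delta\ge2,\quad c^2=\delta(\delta+2)/2,&&\tau_0=1/(\delta+1),&&\zeta=\delta;\\
\text{(b)}\quad&k=6,\quad c^2=3.84,\quad\delta=2.16,&&\tau_0=9/22,&&\zeta=2.4.
\end{align*}
Case (a) is $d=c^2+\sqrt{2c^2+1}$ with $c^2\ge4$, and it has $k+2=(\delta+2)^2/2$. Case (b) covers $d\le7$, which is all that \eqref{eq:band} allows when $c^2<4$. In both cases the auxiliary constants satisfy $\delta/\tau_0=2c^2-\zeta$.

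We first claim that $G(\tau)\le\delta(1-\tau/\tau_0)$ for $\tau\le\tau_0$. This is equivalent to
\[
(\zeta+c^2\tau)(c^2+2c^2\tau-\delta\tau^2)-(k+2)^2\tau\ge0.
\]
In case (a), the left side divided by $c^2$ is
\[
\delta(1-\tau^3)-\Big(6+\frac4\delta\Big)\tau+\Big(\delta(\delta+2)-\frac{2\delta}{\delta+2}\Big)\tau^2\ge2-8\tau+7\tau^2-2\tau^3.
\]
The last cubic decreases on $[0,1/3]$ to the value $1/27$. In case (b), the left side is $9.216-30.8224\tau+24.3072\tau^2-8.2944\tau^3$, which decreases on $[0,0.41]$ to a value above $0.09$. This proves the claim.

Next, $G(\tau)\le0$ for $\tau\ge\tau_0$. With $y=\tau+1/\tau$, the sign of $G$ is the sign of
\[
\delta y-2c^2+\frac{4(k+1)}{c^2(y+2)}.
\]
This is convex in $y$. It is nonpositive at $\tau=\tau_0$ by the claim. It is nonpositive at $\tau=1$ because $\delta+1\le c^2$, that is, $k+1\le2c^2$. Hence it is nonpositive in between.

We may therefore take $u=\tau/\tau_0\in(0,1)$. The left side of \eqref{eq:elem} is at least $\log\{1+\kappa u/(1-u)\}$, where $\kappa=4c^2/(2c^2-\zeta)$. Since $\beta\le2\tau+2\tau^3/\{3(1-\tau^2)\}$, we have $K(\tau)\le\lambda_1u+\lambda_3u^3$, where
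\[
\lambda_1=2(\delta-2)\tau_0,\qquad\lambda_3=\frac{2(k-2)\tau_0^3}{3(1-\tau_0^2)}+\frac{2(k+2)^2}{c^2}\Big(\frac{\tau_0}{1-\tau_0^2}\Big)^3.
\]
In case (a), $\kappa>2$ and
\[
(\delta+1)\lambda_3=\frac{\delta^2+4\delta-4}{3\delta(\delta+2)}+\Big(1+\frac1\delta\Big)^4\le\frac23+\frac{81}{16}<6.
\]
So $\lambda_1+\lambda_3<2$ and $K(\tau)<2u<\log\frac{1+u}{1-u}$, which gives \eqref{eq:elem}.

In case (b), $\kappa>2.9$, $\lambda_1<0.14$ and $\lambda_3<4.18$. Then \eqref{eq:elem} follows from
\[
\log\frac{1+1.9u}{1-u}=\log\frac{1+1.9u}{1+u}+\log\frac{1+u}{1-u}\ge0.37u+4u^3\ge0.14u+4.23u^3.
\]
To see the first inequality, note that the first summand is concave and equals $\log1.45>0.37$ at $u=1$. The function $\log\frac{1+u}{1-u}-4u^3$ vanishes at zero and diverges at one. Its only interior local minimum is at $u^2=(3+\sqrt3)/6$, where it exceeds $2.82-2.81>0$.

\medskip\noindent\textbf{Step (4)} Let $k\ge8$ and $c^2<3.842$. We first show that
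\begin{equation}\label{eq:lower}
\omega_+>\underline\omega(\tau):=\frac{7.684\,\tau}{e^{4.316\tau}-1}.
\end{equation}
The function $\underline\omega$ is decreasing and convex, with $\underline\omega(0+)<1.79$, $\underline\omega(0.2)<9/8$ and $\underline\omega(0.4)<3/4$. Since $b>0$, we have $\omega_+>4-1.921(1+\tau)^2$. This concave bound exceeds $2$ at $\tau=0$ and $1.23$ at $\tau=0.2$, which proves \eqref{eq:lower} for $\tau\le0.2$.

For larger $\tau$, suppose that $\omega_+\le(8-\theta)/2$ for some $\theta\ge5.75$. Let $y=\tau+1/\tau$ and $\xi=3.842(y+2)$, so that $P<\xi\tau$. The lower bound in \eqref{eq:prod} gives
\[
80<(\xi\tau-\theta)(\xi/\tau-\theta)=\xi(\xi-\theta y)+\theta^2.
\]
The right side decreases in $y\ge2$. It is below $74$ at $(\theta,y)=(5.75,2.9)$ and below $79$ at $(\theta,y)=(6.5,2)$. Hence $\omega_+>9/8$ for $\tau\le0.4$, and $\omega_+>3/4$ for all $\tau$. This completes the proof of \eqref{eq:lower}.

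By Lemma A.2(iii), $b(t_-)-b(t_+)\le2S$. Also $\omega_++2c^2\tau>k/2-c^2/2>2$. So \eqref{eq:gap} and \eqref{eq:lower} give
\[
\log\frac{\omega_-}{\omega_+}\le\log\Big(1+\frac{2c^2\tau}{\omega_+}\Big)+S<4.316\tau+S<(k-2)\beta-2c^2\tau+S,
\]
where the last step uses $(k-2)\beta>12\tau$. By \eqref{eq:sign}, $R_d'(r)<0$.

\medskip\noindent\textbf{Step (5)} The function $R_d$ is continuous at zero and tends to $\alpha$. Proposition 2(ii) and Steps (2)--(3) thus give Proposition 4(i). They also give Proposition 3(i), because $c^2+2-\sqrt{2c^2+1}<3$ at $\alpha=0.05$. Step (4) gives Proposition 3(ii).

The condition in Proposition 4(ii) is equivalent to $(c^2-k)^2>2k$, so that part follows from \eqref{eq:tail}. At $\alpha=0.05$ it covers $d=1$ and $d=2$. For $d=8$,
\[
R_8(0)=e^{-2c^2}\sum_{j=0}^3\frac{(2c^2)^j}{j!}>0.052,
\]
which completes Proposition 3(iii). For the first entry of Table 1, note that $c<1.96$ and $\sqrt{1.47^2+1.96^2}=2.45$. Hence
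\begin{equation}\label{eq:one}
R_1(1.47)\ge\Pr\big(|N(1.47,1)|<0.49\big)=\Phi(-0.98)-\Phi(-1.96)>0.138.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition 5]
For (i), size is at least $\Size(d,\alpha,0)=\alpha$. Suppose the claim fails for some $d\in\{3,\dots,7\}$. By Lemma 1(iii), there are null points with $\Pr(|T_\infty|>c)>\alpha$ whose covariance matrices satisfy $\Omega_j\otimes I_d\preceq V_j\preceq(1+1/j)\Omega_j\otimes I_d$, for $j=1,2,\dots$

Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9) states that, for symmetric $A$ and nonsingular $\Gamma$, each ordered eigenvalue of $\Gamma A\Gamma'$ is the corresponding eigenvalue of $A$ times a factor between the extreme eigenvalues of $\Gamma'\Gamma$. Apply it with $\Gamma=V_j^{1/2}(\Omega_j\otimes I_d)^{-1/2}$. After rescaling, the matrix in Lemma 1 is $A^{(j)}=\Theta_jA_{\rho_j}$, with $\Theta_j$ diagonal and $\Theta_j\to I_{2d}$.

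Let $\nu_j$ be the mean of $X$ at the $j$th null point. Then $\Theta_j^{1/2}\nu_j$ is a null point for $A_{\rho_j}$. Put $\gamma_j^0=A_{\rho_j}\Theta_j^{1/2}\nu_j$ and $\gamma_j=A^{(j)}\nu_j=\Theta_j^{1/2}\gamma_j^0$. Along a subsequence, $\rho_j\to\rho\in[-1,1]$ and $\gamma_j^0$ either converges or diverges in norm.

If $\gamma_j^0\to\gamma$, then $(A^{(j)},\gamma_j)$ and $(A_{\rho_j},\gamma_j^0)$ have the same limit. By continuity, the rejection probabilities tend to $\Pi(\rho,\|\gamma\|)$. This is strictly below $\alpha$ by Propositions 2(i) and 3(i), a contradiction.

If $\|\gamma_j^0\|\to\infty$, we use Proposition 1. At a null point for $A_\rho$, the two blocks of $v$ have squared norms $(1+\rho)/2$ and $(1-\rho)/2$. Hence $v'A_\rho v=2\rho$, $\|P_vA_\rho v\|^2=1-\rho^2$, $\tr B=2\rho k$ and $\tr B^2=2k(1+\rho^2)$. It follows that
\[
\tfrac14D(A_\rho,v)=\rho^2\{(c^2-k)^2-2k\}-(1-\rho^2)(c^2+k).
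\]
For $2\le k\le6$ we have $(c^2-k)^2<2k$, so this is below a negative constant for all $\rho$. Since $D$ is continuous and $\Theta_j\to I_{2d}$, the same eventually holds for $D(A^{(j)},\gamma_j/\|\gamma_j\|)$. The rejection probability is then below $\alpha$ for large $j$, again a contradiction.

For (ii), use Remark 1 with $V=\diag(1,\epsilon,\dots,\epsilon)$ and with both blocks of $\mu$ equal to $r\mathbf e_1+a\mathbf e_2$, where $r=1.47$ and $2a^2>\bar F$. The null holds. By the law of large numbers, $\hat\sigma_{11}\xrightarrow{p}(1+k\epsilon)/d$, $\hat\sigma_{22}\xrightarrow{p}\epsilon$ and $\hat\sigma_{12}\xrightarrow{p}0$. So $(\RV,F)$ converges in distribution by Lemma A.1. As $\epsilon\to0$, that limit converges in distribution to
\[
\Big(\frac{Y^2-r^2}{2|Y|},\;2(r^2+a^2)\Big),\qquad Y\sim N(r,1).
\]
By \eqref{eq:one} and the portmanteau theorem, any sufficiently small $\epsilon>0$ gives the required sequence.
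\end{proof}

\begin{proof}[Proof of Corollary 1]
First use the infeasible instruments $z_i^*=(z_i,s_{1i}z_i,s_{2i}z_i)'$. They are orthogonal to $\mathbf w_i$, have second moment matrix $I_3$, and give the moments $(g_m,0,0)'$. So $Q_m$ and $e_i$ are unchanged. Moreover,
\[
E[e_ie_i'\otimes z_i^*z_i^{*\prime}]=E[z_i^2e_ie_i']\otimes I_3,
\]
so Assumption 2 holds with $\eta=0$. When ordered by instrument, the new variance matrix is block diagonal. Its first block is $V_n$, and the other two equal $V_n+\frac14(g_1,g_2)'(g_1,g_2)$. So Assumption 1 holds as well.

Now $\hat z_i-z_i$ is $\mathbf w_i'$ times an $O_p(n^{-1/2})$ vector. The variables $s_{ji}\mathbf w_i(p_i-\Delta_{mi})$ and $s_{ji}\mathbf w_iz_i^{*\prime}$ have mean zero for $j=1,2$. Using $\hat z_i$ in the copies therefore changes $\hat g_m$ and $\hat W^{-1}$ by $O_p(n^{-1})$, and $\hat V$ by $o_p(1)$. Hence Lemmas A.1 and 1 apply to $T^*$, and Proposition 3(i) bounds its size by $0.05$. Lemma 1(i) shows that a design with fixed $g_1=g_2\ne0$ attains the bound. Finally, the new $\mu_n$ is the old one padded with zeros, so the terms in braces in \eqref{eq:strong} agree for $T^*$ and $\RV$ up to $o_p(1)$.
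\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amos, D. E. (1974): ``Computation of Modified Bessel Functions and Their Ratios,'' \emph{Mathematics of Computation}, 28, 239--251.

Andrews, I., and A. Mikusheva (2016): ``A Geometric Approach to Nonlinear Econometric Models,'' \emph{Econometrica}, 84, 1249--1264.

Backus, M., C. Conlon, and M. Sinkinson (2021): ``Common Ownership and Competition in the Ready-to-Eat Cereal Industry,'' NBER Working Paper 28350.

Bei, X., and M. Navjeevan (2026): ``Inference under First-Order Degeneracy,'' arXiv:2602.07377.

Berry, S., and P. Haile (2014): ``Identification in Differentiated Products Markets Using Market Level Data,'' \emph{Econometrica}, 82, 1749--1797.

Ding, R., and L. Yap (2026): ``IV Inference Robust to Weak Identification and Treatment Effect Heterogeneity,'' arXiv:2612.42488.

Drton, M., and H. Xiao (2016): ``Wald Tests of Singular Hypotheses,'' \emph{Bernoulli}, 22, 38--59.

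Duarte, M., L. Magnolfi, M. S{\o}lvsten, and C. Sullivan (2024): ``Testing Firm Conduct,'' \emph{Quantitative Economics}, 15. We refer to the December 2023 version, arXiv:2301.06720.

Dufour, J.-M., E. Renault, and V. Zinde-Walsh (2025): ``Wald Tests When Restrictions Are Locally Singular,'' \emph{Annals of Statistics}, 53. arXiv:1312.0569.

Horn, R. A., and C. R. Johnson (2013): \emph{Matrix Analysis}, 2nd ed., Cambridge University Press.

Lee, D. S., J. McCrary, M. J. Moreira, and J. Porter (2022): ``Valid $t$-Ratio Inference for IV,'' \emph{American Economic Review}, 112, 3260--3290.

Moreira, M. J. (2003): ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71, 1027--1048.

Rivers, D., and Q. Vuong (2002): ``Model Selection Tests for Nonlinear Dynamic Models,'' \emph{Econometrics Journal}, 5, 1--39.

Schennach, S. M., and D. Wilhelm (2017): ``A Simple Parametric Model Selection Test,'' \emph{Journal of the American Statistical Association}, 112, 1663--1674.

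Shi, X. (2015): ``A Nondegenerate Vuong Test,'' \emph{Quantitative Economics}, 6, 85--121.

Simpson, H. C., and S. J. Spector (1984): ``Some Monotonicity Results for Ratios of Modified Bessel Functions,'' \emph{Quarterly of Applied Mathematics}, 42, 95--98.

Stock, J. H., and M. Yogo (2005): ``Testing for Weak Instruments in Linear IV Regression,'' in \emph{Identification and Inference for Econometric Models}, Cambridge University Press, 80--108.

Vestre, A. (2026): ``Inference on the TSLS Estimand with Weak Instruments and Treatment Effect Heterogeneity,'' arXiv:2606.07871.

\endgroup
\end{document}
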